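# RATIONAL ITERATIONS OF ANY ORDER THAT CONVERGE ALMOST EVERYWHERE FOR ALMOST ALL COMPLEX POLYNOMIAL SYSTEMS IN TWO OR MORE UNKNOWNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadrature variants of Newton's method converge cubically, but only locally. For one complex polynomial of degree at least four, McMullen proved that no rational iteration in one variable is generally convergent. We show that for $n\ge2$ unknowns, high order and general convergence are compatible. Take any family of complex polynomial systems that depends polynomially on parameters and has nonsingular roots, and any $q\ge2$. We construct a rational iteration on $\mathbb C^n$, without memory, branching, randomness or conjugation. For all systems in a nonempty Zariski open set, it is holomorphic and of order at least $q$ at every nonsingular root. It converges to such a root for an open set of full measure of pairs (system, starting point). No bound on the number of steps is claimed.

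*AMS Mathematics Subject Classification:* 65H10, 65H04, 37F10, 37F80.

*Key words and phrases:* Polynomial systems, cubic convergence, general convergence, Lattès maps, parameter exclusion.

## 1. Introduction

Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map. We seek a nonsingular solution of

$$F(X)=0. \tag{1}$$

Cordero and Torregrosa [3] derived two methods for (1) from the closed and open Simpson formulas. Noor and Waseem [10] proved that both are of order three, with no condition on the second derivatives. One condition remains: the starting point must be close to the root. It cannot be dropped for these methods (Example 4.1). We ask whether any rational method of order three can dispense with it.

Smale [15] made this kind of question precise. A *purely iterative algorithm* is an iteration $X_{k+1}=T(F,X_k)$, where $T$ is rational in $X$ and in the coefficients of $F$. It is *generally convergent* if the iterates tend to a root for an open set of pairs $(F,X_0)$ of full measure.

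McMullen [7] proved that for $n=1$ there is no such algorithm in any degree $d\ge4$. Positive results are known in other models. Shub and Smale [14] admit complex conjugation, and they also treat systems. Doyle and McMullen [5] solve the quintic by a tower of iterations, and Crass [4] studies the sextic through symmetric maps of the projective plane. Sumi [16] uses random step lengths. If the number of variables may grow with the number of roots, the power method for a companion matrix is available. Reinke, Schleicher and Stoll [13] ask whether McMullen's theorem has an analogue for methods in several variables. They show that the Weierstrass method is not generally convergent, and the cubic Ehrlich–Aberth method fails as well [6].

We prove that in every fixed dimension $n\ge2$, whatever the degrees, there is a generally convergent purely iterative algorithm which, for generic systems, **has any prescribed order at every nonsingular root** (Theorem 3.1). The requirement on the order is the main difficulty. Step lengths tending to zero let Newton's method imitate the Newton flow, but they destroy its fast convergence. Our iteration is holomorphic at the roots and satisfies the usual error inequality in a full neighborhood of each.

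The construction hides a step counter in the ratio of two quantities that vanish at the roots. Away from the roots, one coordinate follows an expanding Lattès map [9]. In shrinking discs about the roots it follows a local method, such as the Simpson variant. Passing from one map to the other is a singular perturbation, similar to those in [8], and creates new critical points. These must be controlled, because skew products with a slowly drifting parameter can have wandering domains [1]. We control them by parameter exclusion, a technique used in [2, 12].

Section 2 defines the method, Section 3 proves its convergence, and Section 4 gives examples.

## 2. Iterative methods

We first recall two local methods.

**Algorithm 2.1** (Newton). $X_{k+1}=\lambda_k$, where $\lambda_k=X_k-F'(X_k)^{-1}F(X_k)$.

**Algorithm 2.2** [3].
$$X_{k+1}=X_k-6\Big[F'(X_k)+4F'\Big(\frac{X_k+\lambda_k}2\Big)+F'(\lambda_k)\Big]^{-1}F(X_k).$$

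At a nonsingular root their orders are at least two and three, respectively [10].

Let $\wp$ be the Weierstrass function with $\wp'^2=4\wp^3-4\wp$, and put

$$R(x)=\frac{(x^2+1)^2}{4x(x^2-1)},\qquad Q(x)=x(x^4-1)(x^4-6x^2+1),\qquad E=\{0,1,-1,\infty\}.$$

Then $\wp(2\zeta)=R(\wp(\zeta))$, and $E$ is the set of branch values of $\wp$. The map $R$ sends each point of $E$ to $\infty$ with local degree one. It has six simple critical points, which it sends into $\{0,\pm1\}$. The zeros of $Q$ are these six points and $0,\pm1$. We write $R^j$ for the $j$th iterate.

Let $n\ge2$, and let $F_a$ be a family of systems with coefficients polynomial in $a\in\mathbb C^m$, $m\ge1$. Assume that some member has a nonsingular root. Over the algebraic closure of $\mathbb C(a)$, the nonsingular roots then form a finite Galois invariant set with $d\ge1$ elements. After a constant linear change of $X=(\xi_1,\dots,\xi_n)$, their first coordinates are distinct.

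Put $x=\xi_1+\kappa a_1$, with a constant $\kappa$ chosen below. The values of $x$ at the roots are the zeros of a monic square-free $p\in\mathbb C(a)[x]$. Lagrange interpolation gives $g_j\in\mathbb C(a)[x]$ with $\xi_j=g_j(x)$ at every root. We use the coordinates

$$x,\qquad u=\xi_2-g_2(x),\qquad v=(\xi_j-g_j(x))_{j\ge3}. \tag{2}$$

For $a$ in a nonempty Zariski open set, (2) is a polynomial automorphism of $\mathbb C^n$, the zeros of $p$ are simple, and the nonsingular roots are exactly the points $(\alpha,0,0)$ with $p(\alpha)=0$.

Fix one such $a$ with $a_1\ne0$. For every $\kappa$ outside a countable set, we have at this point

$$Q(\alpha)\ne0,\qquad \frac{\partial\alpha}{\partial a_1}\ne0,\qquad R^j(\alpha)\ne\beta\quad(j\ge1) \tag{3}$$

for all zeros $\alpha,\beta$ of $p$. Fix such a $\kappa$. Each of the countably many conditions in (3) expresses the nonvanishing of a rational function of $a$. Hence (3) holds for almost every $a$.

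Finally, choose a scalar method $N=N_1/N_2$ of order at least $q\ge2$ for $p$, where $N_1,N_2\in\mathbb C(a)[x]$ and $N_2$ is prime to $p$. For $q=3$ one may apply Algorithm 2.2 to $p$. For any $q$ one may take an iterate of Newton's map. Choose an integer $M$ with

$$M\ge\max(500,q),\qquad (2M+1)d>28+\max(\deg N_1,\deg N_2). \tag{4}$$

**Algorithm 2.3.** In the coordinates (2), iterate the map

$$T(x,u,v)=\Big(S,\ \big(u+p(x)^2\big)\frac{p(S)^2}{p(x)^2},\ 0\Big),\qquad S=\frac{Q^3N_1+u^MpR}{Q^3N_2+u^Mp}, \tag{5}$$

where the functions in the formula for $S$ are evaluated at $x$.

The map $T$ is rational in $(a,X)$. The counter is $y=u/p(x)^2$, since (5) gives $y_k=y_0+k$. With $\nu=2M+1$, the first coordinate therefore satisfies

$$x_{k+1}=S_k(x_k),\qquad S_k=\frac{N+wR}{1+w},\qquad w=\frac{(y_0+k)^Mp^\nu}{N_2Q^3}. \tag{6}$$

## 3. Convergence analysis

We use Koebe's theorems [11]: if $g$ is holomorphic and univalent on the unit disc, its image contains the disc $D(g(0),|g'(0)|/4)$, and

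$$\frac{1-|z|}{8}\le\Big|\frac{g'(z)}{g'(0)}\Big|\le\frac2{(1-|z|)^3},\qquad |g(z)-g(0)|\le\frac{|g'(0)|}{(1-|z|)^2}.$$

We also use the Vitali covering lemma and the Hardy–Littlewood maximal inequality.

**Setting.** Fix $y_0$ and a point $a$ at which the construction above is valid, $N_2$ is prime to $p$, and (3) holds. Let $s=a_1$ vary in a small disc $\Omega$ about this point, with the other parameters fixed. On a neighborhood of the closed disc $4\Omega$ we may assume that the zeros $\alpha(s)$ are distinct and holomorphic, and that $Q(\alpha)$, $N_2(\alpha)$, $\alpha'$ and $R(\alpha)-\alpha$ do not vanish.

Unless stated otherwise, all times are sufficiently large. Positive constants $c,C$ do not depend on the times, on $s$, or on the orbit.

The metric $|dx|/|4x^3-4x|^{1/2}$ pulls back under $\wp$ to $|d\zeta|$. We call it *flat*, and write $\operatorname{dist}$ and $\|\cdot\|$ for its distance and norms. Thus $\|R'\|=2$. The flat metric dominates a multiple of the spherical metric. Near the points $\alpha$ and $R(\alpha)$ it is comparable with the Euclidean metric. Discs are always Euclidean.

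In a fixed neighborhood of a zero $\alpha$, write

$$z=x-\alpha,\qquad w=(y_0+k)^Mz^\nu\varphi(x),\qquad \psi=R-N.$$

The functions $\varphi,\psi$ are holomorphic and nonzero there. Define $r_k\asymp k^{-1/2}$ and $\rho_k$ by

$$|\varphi(\alpha)\psi(\alpha)|\,k^Mr_k^{2M}=\tfrac14,\qquad \rho_k=k^{-M/(\nu+1)}.$$

Then $k^{-1/2}=o(\rho_k)$ and $\rho_k\le k^{-0.499}$. At time $k$ we attach the following sets to each zero. The constant $L$ is fixed in Lemma 1.

| Name | Set |
|---|---|
| core | $\lvert z\rvert<r_k/3$ |
| trap | $\lvert z\rvert<r_k$ |
| ring | $\rho_k/L\le\lvert z\rvert\le L\rho_k$ |
| half-zone | $\lvert z\rvert<k^{-0.49}/2$ |
| zone | $\lvert z\rvert<k^{-0.49}$ |

We say that $x_k$ is *near a zero* if $|x_k-\alpha|\le k^{-0.01}$ for some $\alpha$. Let $Y_k$ be the vector field $\partial_sS_k/S_k'$.

**Lemma 1.** *For a suitable $L$, the following hold.*

(a) *On $E$ and at the critical points of $R$, the maps $S_k$ and $R$ have the same values and local degrees. Apart from these and from critical points in the traps, $S_k$ has only $\nu+1$ simple critical points in each ring. We call these free. They satisfy $2\rho_k/L<|z|<L\rho_k/2$. The poles outside $E$ lie in the zones. These poles and the free critical points are holomorphic functions of $s\in4\Omega$.*

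(b) *In a trap, $|S_k(x)-\alpha|\le0.3|x-\alpha|$. In particular, a trap is mapped into the next core.*

(c) *Let $\delta$ be the Euclidean distance from $x$ to the free critical points. Outside the traps and rings, $\|S_k'\|\ge3/2$. In the rings, $\|S_k'\|\ge c\delta/\rho_k$ and $|S_k''|\le C/\rho_k$. If $\rho_k/L\le|z|\le k^{-0.49}$, then $S_k=R+O(\rho_k)$.*

(d) *Outside the half-zones, each of $\operatorname{dist}(S_k,R)$, $\big|\|S_k'\|-2\big|$ and $\|Y_k\|$ is at most $1/k$. Outside the traps, $\|Y_k\|\le C(1+\rho_k/\delta)$.*

*Proof.* On the boundaries of the half-zones, $1/|w|\le Ck^{0.49\nu-M}\le Ck^{-9.5}$. By (4) and the maximum principle, the same bound holds on their exterior. There

$$S_k-R=\frac{(N_1-RN_2)Q^3}{N_2Q^3+(y_0+k)^Mp^\nu}$$

is holomorphic, also at $\infty$. It vanishes to order at least three at the critical points of $R$. Hence the functions

$$S_k-R,\qquad \frac{(S_k-R)'}{R'},\qquad \frac{S_k-R}{R-e}\quad(e=0,\pm1),\qquad \frac{(\partial_sS_k)^2}{R'^2\,(x^3-x)}$$

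are holomorphic on the exterior. They are $O(k^{-9})$ on its boundary, and so throughout. This proves all assertions outside the half-zones.

In a trap,
$$|S_k-\alpha|\le|N-\alpha|+\Big|\frac{\psi w}{1+w}\Big|\le\big(\tfrac14+o(1)\big)|z|,$$
which is (b).

In the rest of a zone, $|w/z|\ge c$. Differentiating (6) and using $N'=O(z)$, we get

$$S_k'=\frac{w}{z(1+w)^2}\Big(\nu\psi(\alpha)+R'(x)\,zw+O(z)\Big),\qquad |zw|\asymp(|z|/\rho_k)^{\nu+1}. \tag{7}$$

As a function of $z/\rho_k\ne0$, the derivative $S_k'$ converges locally uniformly to
$$R'(\alpha)+\frac{\nu\psi(\alpha)}{\varphi(\alpha)}\Big(\frac z{\rho_k}\Big)^{-\nu-1},$$
which has $\nu+1$ simple zeros. For $|z|\ge\rho_k/L$ we also have $S_k-R=O(1/w)=O(\rho_k)$. If $L$ is large, this gives the free critical points and proves (c) for $|z|\ge\rho_k/L$.

For $r_k\le|z|\le\rho_k/L$, formula (7) gives

$$\frac{|S_k'|}{1+|S_k|^2}\asymp\min\big(|w/z|,\,1/|zw|\big)\ge c.$$

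This is as large as we wish when $|z|\ge Lr_k$ and $L$ is large. When $r_k\le|z|\le Lr_k$, we have $S_k=\alpha+o(1)$, so that $\|S_k'\|=(1+o(1))|S_k'|\ge\nu/5$. This completes (c).

The poles in a zone are the $\nu$ simple solutions of $w=-1$. Like the free critical points, they are simple and constant in number, and so are holomorphic in $s$.

Finally, differentiate $S_k=R-\psi/(1+w)$ with respect to $s$ at fixed $z$. This gives
$$\partial_sS_k+\alpha'S_k'=O(1+|1+w|^{-2})=O(1+|S_k|^2).$$
The lower bounds for $S_k'$ now give the last assertion of (d). □

For an orbit $(x_i)$ of (6), let $\delta_i$ be the value of $\delta$ at time $i$. Put
$$S_{k,l}=S_{l-1}\circ\dots\circ S_k,\qquad \Lambda_{k,l}=\|S_{k,l}'(x_k)\|.$$
Call the time $i$ *deep* if $\delta_i<i^{-0.71}$.

A disc $U$ centered at $x_l$ *pulls back to time $k$* if $S_{k,l}$ has an inverse branch on $U$ that sends $x_l$ to $x_k$ and whose images avoid the traps at times $k\le i<l$. Suppose that $U$ avoids $E$ and the cores. By Lemma 1(a),(b), it pulls back provided the lifts of its radii along the orbit meet no free critical point. Its pullbacks then omit $\infty$, since $\infty$ is fixed.

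Set $t_k=\lfloor0.48\log_2k\rfloor$ and $h_k=\lceil40\log_2k\rceil$. We consider two conditions on $s$.

$(\mathrm D_k)$ For all zeros $\alpha,\beta$ and all $1\le j\le t_k$, we have $\operatorname{dist}(R^j(\alpha),\beta)\ge k^{-0.005}$.

$(\mathrm C_k)$ Every orbit that starts at a free critical point at time $k$ satisfies $\delta_i\ge i^{-0.7}$ for $k<i\le k+h_k$.

**Lemma 2.** *Assume $(\mathrm D_i)$ for $k\le i<l$.*

(a) *If $\rho_k/L\le|x_k-\alpha|\le k^{-0.49}$, then none of $x_{k+1},\dots,x_{k+t_k}$ is near a zero, and $\Lambda_{k+1,k+t_k+1}\ge ck^{0.48}$.*

(b) *Suppose that $x_i$ is outside the traps and $\delta_i\ge i^{-0.71}/2$ for $k\le i<l$. Then $\Lambda_{k,l}\ge l^{-1/4}2^{(l-k)/2}$. If $x_l$ is near a zero, the factor $l^{-1/4}$ can be omitted. If in addition $x_k$ lies in a ring, then $\Lambda_{k,l}\ge k^{0.26}$.*

(c) *Suppose that no time in $[k,l)$ is deep, $|x_l-\alpha|\le l^{-0.46}$ and $\sigma\le l^{-0.46}$. If $D(x_l,\sigma)$ avoids the cores, it pulls back to time $k$, and* (b) *applies to all the resulting orbits.*

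*Proof.* (a) The map $R$ is $2$-Lipschitz in the flat metric. By Lemma 1(c),(d) and induction on $j\le t_k$,
$$\operatorname{dist}(x_{k+j},R^j(\alpha))\le C2^jk^{-0.49}\le Ck^{-0.01}.$$
By $(\mathrm D_k)$, the point $x_{k+j}$ is not near a zero, so the induction continues. The derivative is at least $(2-1/k)^{t_k}$.

(b) Divide the orbit into blocks. A step from outside the rings is one block, with derivative at least $3/2$. A step from a ring at time $i$, together with the next $t_i$ steps, is one block, with derivative at least
$$c\,i^{-0.211}\,i^{0.48}\ge i^{0.26}\ge2^{(t_i+1)/2}.$$
Only the last block can be incomplete. Its derivative is then at least $c\,i^{-0.211}(3/2)^{l-i-1}$. By (a), it is complete when $x_l$ is near a zero.

(c) Lift a radius, and stop when $\delta_i=i^{-0.71}/2$ first occurs for some $i<l$. The lift at time $i$ contains an arc of length at least $i^{-0.71}/2$ inside a ring. By (b), the image of this arc has length at least $c\,i^{-0.45}\ge c\,l^{-0.45}>\sigma$. This is impossible, so we never stop. □

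The next lemma allows deep times. Put $\mu=2^{1/5000}$.

**Lemma 3.** *For $k\le i<l$, assume $(\mathrm D_i)$ and $(\mathrm C_i)$, that $x_i$ is outside the traps, and that $\delta_i\ge i^{-4}/2$.*

(a) *We have $\Lambda_{k,l}\ge l^{-5}\mu^{l-k}$. If $k<l$ is deep and $\delta_l\le l^{-0.7}/2$, then $\delta_k\Lambda_{k,l}\ge c\,l^{-0.7}$.*

*Suppose further that $\delta_i\ge i^{-4}$ for $k\le i<l$.*

(b) *If $l$ is deep, then $D(x_l,l^{-0.705})$ pulls back to time $k$.*

(c) *If $x_l$ is outside the traps, the lifts of any path from $x_l$ of flat length at most $l^{-10}$ avoid the traps and the free critical points.*

*In* (b) *and* (c), *the estimates of* (a) *apply along the lifts.*

*Proof.* (a) Let $j$ be deep and $j<j'\le l$. Suppose that $\delta_{j'}\le j'^{-0.7}/2$ and that no time strictly between $j$ and $j'$ is deep. We claim that

$$\delta_j\Lambda_{j,j'}\ge c\,j^{-0.7},\qquad \Lambda_{j,j'}\ge\mu^{j'-j}. \tag{8}$$

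If $j'-j>h_j$, then Lemmas 1(c) and 2(b) give
$$\delta_j\Lambda_{j,j'}\ge c\,j^{-8}2^{(j'-j)/2}\ge2^{(j'-j)/4},$$
which suffices.

If $j'-j\le h_j$, pull $D(x_{j'},j'^{-0.7}/2)$ back to time $j+1$ by Lemma 2(c). Let $\gamma$ be the free critical point nearest to $x_j$. By $(\mathrm C_j)$, the pullback omits $S_j(\gamma)$. Koebe's theorem gives
$$\frac{c\,j^{-0.7}}{\Lambda_{j+1,j'}}\le|x_{j+1}-S_j(\gamma)|\le\frac{C\delta_j^2}{\rho_j}.$$
Since $\|S_j'(x_j)\|\ge c\delta_j/\rho_j$, the first inequality in (8) follows. So does the second, because $c\,j^{0.01}\ge\mu^{h_j}$.

Now cut the orbit at its deep times in $[k,l)$. If there are none, Lemma 2(b) applies. Otherwise use Lemma 2(b) before the first one and (8) between consecutive ones. After the last one, $j$, the derivative is at least $c\,j^{-4}l^{-1/4}2^{(l-j)/2}$. This proves the first assertion. The second follows from (8) alone.

(b) Lift a radius, and stop when $\delta_i=i^{-4}/2$ first occurs. The lift at time $i$ contains an arc of length at least $i^{-4}/2$ on which $\delta_i\le i^{-4}$. By the second assertion of (a), its image has length at least $c\,l^{-0.7}>l^{-0.705}$. This is a contradiction.

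(c) The path avoids the cores, so its lifts avoid the traps. As long as all $\delta_i\ge i^{-4}/2$, the lifts have flat length at most $l^{-5}$ by (a). So they never reach $\delta_i=i^{-4}/2$. □

We now transfer these estimates to the parameter plane.

**Lemma 4.** *Let $x_i(s)$ be the orbit of a free critical point at time $k$, and let $l>k$. At $s_0\in2\Omega$, assume $(\mathrm D_i)$ for $k\le i<l$, and one of the following:*

(I) *no time in $(k,l)$ is deep;*

(II) *$(\mathrm C_i)$ holds for $k\le i<l$, and $\delta_i\ge i^{-4}$ for $k<i<l$.*

*Suppose that $x_l(s_0)$ lies in a zone and that $D(x_l(s_0),\sigma)$ pulls back to time $k+1$, where $\sigma\le l^{-0.02}$. Then there is a disc $P$ centered at $s_0$, of radius at most $\sigma$, on which $|x_l(s)-x_l(s_0)|\le C\sigma$. Moreover, if $b(s)$ is a zero of $p$ or a free critical point at time $l$, then for every $\tau>0$,*

$$\operatorname{area}\{s\in P:|x_l(s)-b(s)|<\tau\}\le C\Big(\frac{(l-k)\tau}{\sigma}\Big)^2\operatorname{area}P. \tag{9}$$

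*Proof.* At $s_0$, let $\eta_i=1/i$ if $x_i$ is outside the zones, and $\eta_i=1+\rho_i/\delta_i$ otherwise. We first show that

$$\Lambda_{k+1,i}\ge1\quad(k<i\le l),\qquad \Lambda_{k+1,l}\ge k^{0.2},\qquad \sum_{k<i<l}\frac{\eta_i}{\Lambda_{k+1,i}}=o(1) \tag{10}$$

uniformly as $k\to\infty$.

Let $k'=k+t_k+1$. By Lemma 2(a), $l\ge k'$, and the terms with $i<k'$ contribute at most $t_k/k$. In case (I), for $i\ge k'$,
$$\Lambda_{k+1,i}\ge c\,k^{0.48}i^{-1/4}2^{(i-k')/2},$$
and $\eta_i\le2i^{0.211}$ for $i<l$. These terms contribute $O(k^{-0.019})$.

In case (II), condition $(\mathrm C_k)$ gives the same bounds up to $k''=k+h_k$. For $i>k''$, Lemmas 2(b) and 3(a) give $\Lambda_{k+1,i}\ge k^{19}i^{-5}\mu^{i-k''}$, while $\eta_i\le i^4$. This proves (10).

Let $\Delta_i(s)$ be the Euclidean derivative $S_{k+1,i}'(x_{k+1}(s))$, and put $\Delta_i=\Delta_i(s_0)$. The chain rule gives

$$x_i'(s)=\Delta_i(s)\Big(x_{k+1}'(s)+\sum_{k<j<i}\frac{Y_j(x_j(s))}{\Delta_j(s)}\Big). \tag{11}$$

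By Lemma 1(c) and Cauchy's estimate, $x_{k+1}'(s)=R'(\alpha)\alpha'+O(\rho_k)$ on $3\Omega$. This is bounded away from zero. Take $P=D(s_0,\theta)$, where
$$\theta=\frac{\epsilon\sigma}{(l-k)|\Delta_l|}$$
and $\epsilon$ is a small constant.

For $k<i<l$, let $\Sigma_i(s)$ consist of the traps and the zeros and poles of $S_i'$. Its points outside the zones do not move. Its part inside the zones moves with bounded speed in the Hausdorff distance, by Lemma 1(a) and Cauchy's estimate. Let $d_i$ be the Euclidean distance from $x_i(s_0)$ to $\Sigma_i(s_0)$. Let $e_i$ be the smaller of $1$ and the distance to the moving part.

The pullback at time $i$ omits $\Sigma_i(s_0)$, so Koebe's theorem gives $d_i\ge\sigma|\Delta_i|/(4|\Delta_l|)$. Thus

$$\frac{\theta|\Delta_i|}{d_i}\le\frac{4\epsilon}{l-k},\qquad \frac{\theta}{e_i}\le\frac{C\epsilon}{l-k}. \tag{12}$$

For the second bound, note that $|\Delta_i|\ge c$ by (10) when $x_i$ is in a fixed small neighborhood of the zeros, and that $e_i\ge c$ otherwise.

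The function $S_i'$ is rational of bounded degree in each of $x$ and $s$. It has no zero or pole in the bidisc $|x-x_i(s_0)|<d_i/2$, $|s-s_0|<ce_i$. On the bidisc with half these radii, therefore,

$$|\partial_x\log S_i'|\le C/d_i,\qquad |\partial_s\log S_i'|\le C/e_i. \tag{13}$$

We show by induction on $i\le l$ that, on $P$,
$$\Big|\frac{\Delta_i(s)}{\Delta_i}-1\Big|\le\frac1{10},\qquad \Big|\frac{x_i'(s)}{x_{k+1}'(s_0)\Delta_i}-1\Big|\le\frac12.$$
If these hold for $j<i$, then $|x_j(s)-x_j(s_0)|\le C\theta|\Delta_j|$. Summing (13) with the help of (12) gives $|\log(\Delta_i(s)/\Delta_i)|\le C\epsilon$, and hence the first inequality.

By (12), the point $x_j(s)$ stays outside the traps, and outside the half-zones if $x_j(s_0)$ is outside the zones. Also $\delta_j$ and the flat density change by bounded factors. Lemma 1(d) and (10) then show that the sum in (11) is $o(1)$. This gives the second inequality.

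Finally, $b'$ is bounded and $|\Delta_l|\ge ck^{0.2}$. So on the convex set $P$, the function $x_l-b$ expands distances by at least $c|\Delta_l|$. This gives (9). □

**Lemma 5.** *For almost every $s\in\Omega$ there is a $K$ such that, for all $k\ge K$, conditions $(\mathrm D_k)$ and $(\mathrm C_k)$ hold, and every orbit starting at a free critical point at time $k$ satisfies $\delta_l\ge l^{-3}$ for all $l>k$.*

*Proof. Step 1: condition $(\mathrm D_k)$.* Locally write $\alpha=\wp(\zeta_\alpha(s))$ and $\beta=\wp(\zeta_\beta(s))$, with $\zeta_\alpha'\ne0$. For large $j$, the maps $2^j\zeta_\alpha\pm\zeta_\beta$ are injective on a fixed small disc, with derivative of size $2^j$. Their images come within distance one of $O(4^j)$ periods. Hence the set where $\operatorname{dist}(R^j(\alpha),\beta)<1/j$ has area $O(j^{-2})$.

By (3) and the Borel–Cantelli lemma, almost every $s$ belongs to one of the sets
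$$\Omega_\varepsilon=\{s\in\Omega:\operatorname{dist}(R^j(\alpha),\beta)\ge\varepsilon/j\ \text{ for all }j\ge1,\ \alpha,\ \beta\},\qquad\varepsilon>0.$$
Fix $\varepsilon$, and let $\Omega^{(k)}$ be the $k^{-1/2}$-neighborhood of $\Omega_\varepsilon$. Since $2^{t_{2k}}k^{-1/2}=O(k^{-0.02})$, condition $(\mathrm D_i)$ holds on $\Omega^{(k)}$ for $k\le i\le2k$, once $k$ is large.

*Step 2: entering a zone.* Fix a free critical point at time $k$. Let $V_k$ be the set of $s\in\Omega^{(k)}$ for which its orbit lies in a zone at some time in $(k,k+h_k]$. Take $s_0\in V_k$, and let $l$ be the first such time. We claim that $D(x_l,l^{-0.02})$ pulls back to time $k+1$.

Lift a radius, and stop when a lift first touches a half-zone, say at time $i<l$. That lift has length at least $ck^{-0.49}$, and $\Lambda_{i,l}\ge c2^{l-i}$ along it. So $2^{l-i}\le Ck^{0.47}$, and $l-i\le t_i$. But every point of the disc is near a zero. This contradicts Lemma 2(a) and proves the claim.

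Apply Lemma 4(I) with $\tau=l^{-0.49}$. For each $l$, cover the corresponding parameters by the discs $P$ and use Vitali's lemma. Summing over $l$ gives
$$\operatorname{area}V_k\le Ch_k^3k^{-0.94}.$$

*Step 3: condition $(\mathrm C_k)$.* Suppose that this orbit violates $(\mathrm C_k)$ at $s_0\in\Omega_\varepsilon$, for the first time at $l$. By Lemma 2(c), we may apply Lemma 4(I) with $\sigma=l^{-1/2}$ and $\tau=l^{-0.7}$. Throughout the resulting disc $P$, the point $x_l(s)$ stays in a zone, so $P\subset V_k$. By Vitali's lemma, the set of these $s_0$ has area at most
$$Ch_k^3k^{-0.4}\operatorname{area}V_k\le Ch_k^6k^{-1.34}.$$
This is summable. So for almost every $s$, condition $(\mathrm C_k)$ holds for all large $k$.

*Step 4: later times.* Fix a large $K$, and consider the parameters that satisfy $(\mathrm D_i)$ and $(\mathrm C_i)$ for all $i\ge K$. Suppose that a free critical orbit from time $k\ge K$ first has $\delta_l<l^{-3}$ at time $l>k$. Apply Lemmas 3(b) and 4(II) with $\sigma=l^{-0.705}$ and $\tau=l^{-3}$. The set of such parameters has area $O(l^{-2.59})$. The sum over all pairs $k<l$ converges. So for almost every $s$ only finitely many pairs occur, and we enlarge $K$ to exclude them. □

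**Lemma 6.** *For $s$ and $K$ as in Lemma 5, almost every orbit starting at time $K$ enters a trap.*

*Proof.* Fix a zero $\alpha_1$. At time $K$ we use the coordinate $\chi=1/(x-\alpha_1)$ and the area measure $\mathfrak m$ in that coordinate. The complement of the traps has finite measure.

For $l>K$, let $H_l$ be the set of starting points with $r_l/2<|x_l-\alpha|<r_l$ for some $\alpha$. By Lemma 1(b), these sets are pairwise disjoint and avoid the traps at time $K$. Thus $\sum\mathfrak m(H_l)<\infty$.

Let $\mathcal M_l$ be the Hardy–Littlewood maximal function of the indicator of $H_l$, in the coordinate $\chi$. We have $\tau\,\mathfrak m\{\mathcal M_l>\tau\}\le C\mathfrak m(H_l)$. So for any fixed positive sequence $(\tau_l)$,

$$\sum_{l:\ \mathcal M_l(x)>\tau_l}\tau_l<\infty\qquad\text{for almost every }x. \tag{14}$$

If $\gamma$ is a free critical point at time $l$, then $D(\gamma,l^{-3})$ contains no critical value of $S_{K,l}$, by Lemmas 1 and 5. The inverse branches on this disc have disjoint images outside the traps. Koebe's theorem gives $\mathfrak m\{\delta_l<l^{-4}\}\le Cl^{-2}$.

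It therefore suffices to consider starting points $x$ whose orbit enters no trap, meets no critical point, and satisfies $\delta_l\ge l^{-4}$ from some time $K_1$ onwards. For such $x$ and large $l$, the conclusions of Lemma 3(b),(c) about pulling back hold all the way to time $K$. Indeed, they hold back to $K_1$, where the lengths of the lifts tend to zero, and the finitely many earlier points are not critical.

Put $n_l=\lceil25\log_2l\rceil$. Call $l$ a *visit* if $|x_l-\alpha|\le l^{-0.47}$ for some $\alpha$. A visit is *clean* if $[l-n_l,l)$ contains no deep time. A time $l$ is *quiet* if $[l-n_l,l]$ contains no visit.

*Deep times.* If $l$ is deep, then $x_l\in D(\gamma,l^{-0.71})$ for a free critical point $\gamma$. By Lemma 3(b), $x$ lies in the image of an inverse branch on $D(\gamma,l^{-0.705}/2)$. By Koebe's theorem and disjointness, the set of points with these two properties has measure $O(l^{-0.01})$. So almost every $x$ under consideration satisfies

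$$\sum_{l\text{ deep}}\frac{\log l}{l}<\infty. \tag{15}$$

*Clean visits.* Let $l$ be a clean visit to $\alpha$. Put $\sigma=|x_l-\alpha|-r_l/3$ and $U=D(x_l,\sigma)$. By Lemma 2(c), $U$ pulls back to time $l-n_l$, where its lifted radii have flat length at most $l^{-12}$. By Lemma 3(c), it pulls back to time $K$. Let $G$ be the inverse branch, written in the coordinate $\chi$.

The disc $U$ contains a disc $U'$ of radius $r_l/8$ that lies in $\{r_l/2<|z|<r_l\}$, at distance at least $r_l/4$ from $\partial U$. Put $\omega=r_l/\sigma\ge c\,l^{-0.03}$. By Koebe's theorems, the set $G(U')\subset H_l$ has area at least $c\,\omega^4\sigma^2|G'(x_l)|^2$. It lies within distance $C\omega^{-2}\sigma|G'(x_l)|$ of $\chi(x)$. Hence $\mathcal M_l(x)>c\,\omega^8\ge c\,l^{-0.24}$. By (14), almost every $x$ satisfies

$$\sum_{l\text{ clean}}l^{-0.24}<\infty. \tag{16}$$

*Quiet times.* Let $l$ be quiet. Put $t=t_l$ and $\varrho=L_12^{-t}\asymp l^{-0.48}$, where $L_1$ is a large constant. Choose $\zeta$ with $\wp(\zeta)=x_l$, and lift the $\wp$-images of the radii of $D(\zeta,4\varrho)$ along the orbit. For $n_l$ steps the lifts stay outside the zones, since $\varrho=o(l^{-0.47})$, and each step shortens them by a factor at least $3/2$. Lemma 3(c) then continues them to time $K$, avoiding the traps and the free critical points.

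Along these lifts, the local degree of $S_{K,l}$ is one or two, and it can be two only over $E$. This is because an orbit through a critical point of $R$ stays in $E$ afterwards. Since $\wp$ has local degree two over $E$, analytic continuation along radii gives a holomorphic map $g$ from $D(\zeta,4\varrho)$ to the sphere with
$$S_{K,l}\circ g=\wp,\qquad g(\zeta)=x.$$
The function $G=\chi\circ g$ is finite. It is univalent on every subdisc that contains no critical point of $\wp$, because $\wp$ is. The whole disc contains at most one such point.

If $L_1$ is large, there is a $\zeta_0\in D(\zeta,\varrho)$, at distance at least $\varrho/4$ from that point, with $\wp(2^t\zeta_0)=\alpha_1$. Choose a circle about $\zeta$, of radius between $2\varrho$ and $3\varrho$, that also stays $\varrho/4$ away from that point. Koebe's theorem along a bounded chain of discs, followed by the maximum principle, gives

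$$|G'|\le C|G'(\zeta_0)|\qquad\text{on }D(\zeta,2\varrho). \tag{17}$$

For $0\le i<t$, the point $\wp(2^i\zeta_0)$ lies outside the zones at time $l+i$. Otherwise some zero $\beta$ would satisfy $\operatorname{dist}(R^{t-i}(\beta),\alpha_1)\le Cl^{-0.01}$, contrary to $(\mathrm D_l)$.

Every point of the annulus $r_{l+t}/2<|x-\alpha_1|<r_{l+t}$ therefore has a backward orbit under (6), down to time $l$, within flat distance $Cl^{-1/2}$ of these points. To see this, lift at each step a shortest path that starts at $S_{l+i}(\wp(2^i\zeta_0))$. By Lemma 1(d), an error $e$ becomes at most $\frac23(e+1/l)$, and the lift stays outside the half-zones.

Along these orbits, $\Lambda_{l,l+t}\le(2+1/l)^t\le C2^t$. Their starting points therefore fill a set of flat area at least $c\,4^{-t}/l\ge c\varrho^2/l$ inside $\wp(D(\zeta_0,\varrho/8))$. By Koebe's theorem and (17), $\mathcal M_{l+t}(x)>c/l$. The map $l\mapsto l+t_l$ is injective, so by (14) almost every $x$ satisfies

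$$\sum_{l\text{ quiet}}\frac1l<\infty. \tag{18}$$

A large time $l$ that is not quiet comes at most $2n_l$ steps after a clean visit or a deep time. By (15) and (16), the sum of $1/l$ over such times is finite. Together with (18), this would make the harmonic series converge. So the points under consideration form a null set. □

We can now prove the main result.

**Theorem 3.1.** *Let $n\ge2$ and $q\ge2$. Let $F_a:\mathbb C^n\to\mathbb C^n$ be polynomial maps with coefficients polynomial in $a\in\mathbb C^m$, $m\ge1$, and suppose that some $F_a$ has a nonsingular root. Let $T$ be the rational map of Algorithm 2.3. There is a nonempty Zariski open set $\mathcal A\subset\mathbb C^m$ with the following properties.*

(i) *For every $a\in\mathcal A$ and every nonsingular root $X^*$ of $F_a$, the map $T$ is holomorphic at $(a,X^*)$, and*
$$\|T(a,X)-X^*\|=O(\|X-X^*\|^q)\qquad(X\to X^*).$$

(ii) *The pairs $(a,X_0)\in\mathcal A\times\mathbb C^n$ whose iterates are all defined and converge to a nonsingular root form an open set of full Lebesgue measure in $\mathbb C^m\times\mathbb C^n$.*

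*Proof.* Let $\mathcal A$ be a Zariski open set on which the construction of Section 2 is valid and $N_2Q$ is prime to $p$. We may work in the coordinates (2).

(i) The denominator of $S$ in (5) is nonzero at $(\alpha,0)$, and $R$ is holomorphic at $\alpha$. With $z=x-\alpha$,
$$S-\alpha=\frac{Q^3N_2\,(N-\alpha)+u^Mp\,(R-\alpha)}{Q^3N_2+u^Mp}=z\,h(z,u),$$
where $h$ is holomorphic and $h=O(|z|^{q-1}+|u|^M)$. Hence $p(S)/p(x)$ equals $h$ times a holomorphic unit. The first component of $T-X^*$ thus vanishes to order at least $q$, and the second to order at least $2q-1$. All these functions are also holomorphic in $a$.

(ii) By (i), a small ball about each root is attracted to that root, uniformly for nearby $a$. A convergent orbit reaches such a ball in finitely many steps. So the set in (ii) is open.

Fix $a\in\mathcal A$ and $y_0\notin\{0,-1,-2,\dots\}$. Every $S_k$, $k\ge0$, has a pole at $0$ and so is nonconstant. For all but countably many $x_0$, the orbit of (6) therefore avoids $\infty$, the zeros of $pQ$, and the zeros of the denominator of $S$. It then corresponds to a well defined orbit of $T$.

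If this orbit enters a trap at a large time, then $x_k\to\alpha$ geometrically by Lemma 1(b). Hence $u_k=(y_0+k)p(x_k)^2\to0$, and $X_k$ tends to a root.

Almost every $a$ satisfies (3). Such a point is the center of a disc $\Omega$ in the $a_1$-direction as above, and $\Omega$ does not depend on $y_0$. Preimages of null sets under the nonconstant rational map $S_{0,K}$ are null. So for every admissible $y_0$ and almost every $s\in\Omega$, Lemmas 5 and 6 show that almost every $x_0$ is trapped.

The change of variables $(x,u)\mapsto(x,y)$ is biholomorphic off $\{p=0\}$, and $T$ does not depend on $v$. In each line in the $a_1$-direction, countably many discs $\Omega$ cover the points that satisfy (3). Fubini's theorem completes the proof. □

**Remark 3.1.** The hypothesis $n\ge2$ cannot be removed. For $n=1$ and the monic polynomials of any degree $d\ge4$, no rational $T$ satisfies (ii) [7].

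**Remark 3.2.** By (ii), for almost every system the basins of the nonsingular roots have full measure. We do not assert this for every $a\in\mathcal A$, since the proof discards a null set of systems.

## 4. Examples

**Example 4.1.** The methods of [3, 10] are not generally convergent. Let
$$\Pi(x)=\prod_{j=0}^4\Big(x-\frac j4\Big),\qquad f(x)=x-1+\frac{\int_0^x\Pi^2}{\int_0^1\Pi^2}.$$
Then $f$ has degree $11$, with $f(0)=-1$ and $f(1)=1$. At all five points $j/4$ we have $f'=1$ and $f''=0$.

From $0$ or $1$, the closed and the open Simpson variants evaluate $f'$ only at these points. Both iterations therefore interchange $0$ and $1$, with zero derivative. For $F=(f(\xi_1),\xi_2,\dots,\xi_n)$ this gives an attracting $2$-cycle, which persists under all small perturbations of $F$.

**Example 4.2.** Fix $n\ge2$ and positive degrees $d_1,\dots,d_n$. Let $a$ list all coefficients of a system with these degrees, and let $N$ be Algorithm 2.2 applied to $p$. Theorem 3.1 gives a purely iterative algorithm for these systems that is generally convergent and, for generic systems, cubically convergent at every root. The same holds for systems with prescribed monomials, provided one of them has a nonsingular root; convergence is then to nonsingular roots.

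**Example 4.3.** Let $F=(f(x),u)$, where $f$ ranges over the monic polynomials of degree $d$, and let $a_1$ be the constant term. Here $p=f$, and (3) holds for almost every $f$ with $\kappa=0$. With Newton's map as $N$, the value $M=500$ satisfies (4) for every $d$. We obtain

$$x_{k+1}=\frac{Q^3\,(x_kf'-f)+u_k^{500}fR}{Q^3f'+u_k^{500}f},\qquad u_{k+1}=(u_k+f^2)\,\frac{f(x_{k+1})^2}{f^2},$$

where $f,f',Q,R$ without arguments are evaluated at $x_k$. This single formula needs one new value of $f$ and one of $f'$ per step. In every degree it is generally convergent and, for generic $f$, of order at least two at each root. Halley's map in place of Newton's gives order three, again with $M=500$.

## 5. Conclusion

For complex polynomial systems in two or more unknowns, a rational iteration can keep the cubic order of the Simpson variants, or have any higher order, and still converge from almost every starting point for almost every system. McMullen's obstruction is thus confined to one variable, even when every root is required to be superattracting.

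This is an existence result. Algorithm 2.3 uses an elimination step, and its search phase may be very long. We have proved no bound on the length of that phase, and no statement about real starting points.

## References

1. M. Astorg, X. Buff, R. Dujardin, H. Peters and J. Raissy, *A two-dimensional polynomial mapping with a wandering Fatou component*, Ann. of Math. 184 (2016) 263–313.
2. M. Benedicks and L. Carleson, *On iterations of $1-ax^2$ on $(-1,1)$*, Ann. of Math. 122 (1985) 1–25.
3. A. Cordero and J. R. Torregrosa, *Variants of Newton's method using fifth-order quadrature formulas*, Appl. Math. Comput. 190 (2007) 686–698.
4. S. Crass, *Solving the sextic by iteration: a study in complex geometry and dynamics*, Experiment. Math. 8 (1999) 209–240.
5. P. Doyle and C. McMullen, *Solving the quintic by iteration*, Acta Math. 163 (1989) 151–180.
6. T. Grabbel, N. Srkalovic and D. Schleicher, *The Ehrlich–Aberth root finder is not generally convergent*, arXiv:2611.02143 (2026).
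7. C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. 125 (1987) 467–493.
8. C. McMullen, *Automorphisms of rational maps*, in: Holomorphic Functions and Moduli I, Springer, 1988, 31–60.
9. J. Milnor, *On Lattès maps*, in: Dynamics on the Riemann Sphere, European Mathematical Society, 2006, 9–43.
10. M. A. Noor and M. Waseem, *Variants of Newton's method using fifth-order quadrature formulas: revisited*, J. Appl. Math. & Informatics 27 (2009) 1195–1209.
11. Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.
12. M. Rees, *Positive measure sets of ergodic rational maps*, Ann. Sci. École Norm. Sup. 19 (1986) 383–407.
13. B. Reinke, D. Schleicher and M. Stoll, *The Weierstrass root finder is not generally convergent*, arXiv:2004.04777 (2020).
14. M. Shub and S. Smale, *On the existence of generally convergent algorithms*, J. Complexity 2 (1986) 2–11.
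15. S. Smale, *On the efficiency of algorithms of analysis*, Bull. Amer. Math. Soc. 13 (1985) 87–121.
16. H. Sumi, *Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods*, Comm. Math. Phys. 384 (2021) 1513–1583.
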